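# The worst-case H₂ loss of the central controller in single-channel mixed H₂/H∞ control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regular continuous-time plants whose H₂ and H∞ channels coincide. We prove that no linear time-invariant controller meeting the H∞ constraint, whatever its order or structure, achieves an H₂ norm below 4/5 of that of the central controller. For plants with one control input or one measurement, the ratio of the squared norms is at most 3/2. For plants with a scalar disturbance or a scalar performance output, we characterize the worst-case ratio exactly, as the threshold of an explicit obstacle problem in the half-plane. We do not obtain this ratio in closed form, but prove that it lies in (1.39, 1.5].

**Key words.** Mixed H₂/H∞ control, central controller, minimum entropy, conservatism, Bode integral, superharmonic majorant.

**AMS subject classifications.** 93B36, 93B50, 30E05, 31A05

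## 1. Introduction

Mixed H₂/H∞ synthesis asks for the smallest closed-loop H₂ norm compatible with an H∞ bound. Bernstein and Haddad [2] made the problem tractable by minimizing an upper bound on the H₂ norm instead. When the two channels coincide, this bound is the entropy of the closed loop [11], and its minimizer is the central H∞ controller [12]. The exact problem is harder. Its solution is in general not rational [10], and for full information it has been described in the frequency domain in [9]. The upper bound remains in use, for instance in policy optimization [13].

Apkarian, Noll and Rondepierre [1] minimize the true H₂ norm by a nonsmooth method. On the four disks example they reduce the squared H₂ norms of [2] by between 7.26% and 12.25% [1, Table 8.3]. Their method is local and works at a fixed controller order. This leaves open how large such an improvement could be with another plant, a global method, or more controller states.

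For coinciding channels we obtain the following answers. As in [1], percentages refer to the squared H₂ norm.

- The improvement over the central controller never exceeds 36% (Theorem 4.2).
- With one control input or one measurement it never exceeds one third, and it can exceed 28% (Theorem 6.3).
- With a scalar disturbance or a scalar performance output, its supremum is determined exactly by an obstacle problem (Theorem 5.5).

The closest published estimate that we know is that of Kaftal, Larson and Weiss [8], studied for the central interpolant in [4, 5]. In one-block problems it bounds the central cost by $(1-\gamma_*^2/\gamma^2)^{-1}$ times the unconstrained H₂ optimum, where $\gamma$ is the prescribed H∞ level and $\gamma_*$ the optimal one. That factor diverges as $\gamma\downarrow\gamma_*$. We compare with the constrained optimum, and our constants depend neither on $\gamma$ nor on the order of the plant.

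Our proofs use Bode's integral formula [6] and the method of sub- and superharmonic functions, which was developed to find sharp constants for conjugate functions [14, 7]. The slit domain in Section 6.2 is in the spirit of Davis [3].

Section 2 fixes the setting, and Section 3 derives integral relations between the central controller and its competitors. Section 4 treats general plants. The obstacle problem is introduced in Section 5, and its threshold is estimated in Section 6.

## 2. Problem setting

Consider a real plant

$$
\begin{bmatrix} z\\ y\end{bmatrix}=
\left[\begin{array}{c|cc} A&B_w&B_u\\ \hline C_z&0&D_{zu}\\ C_y&D_{yw}&0\end{array}\right]
\begin{bmatrix} w\\ u\end{bmatrix} \tag{2.1}
$$

with signal dimensions $n_w,n_u,n_z,n_y$. All plants are assumed *regular*:

1. $(A,B_u)$ is stabilizable and $(C_y,A)$ is detectable.
2. $D_{zu}$ has full column rank and $D_{yw}$ has full row rank.
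3. The subsystems $u\to z$ and $w\to y$ have no invariant zeros on the imaginary axis.

Controllers $K$ are proper and real rational, of any order, and $T(K)$ denotes the closed loop $w\to z$. We assume that some stabilizing controller achieves $\|T(K)\|_\infty<\gamma$, and we scale $z$ so that $\gamma=1$. The mixed program is

$$
\text{minimize } f(K):=\|T(K)\|_2^2\quad\text{subject to } K \text{ stabilizing},\ \|T(K)\|_\infty\le 1. \tag{2.2}
$$

We call $K$ *feasible* if it satisfies the constraints and $f(K)<\infty$.

We use one property of the central controller $K_c$ [12]. Among stabilizing controllers with $\|T(K)\|_\infty<1$, it minimizes the entropy

$$
-\frac1{2\pi}\int\log\det\big(I-T(K,j\omega)^*T(K,j\omega)\big)\,d\omega ,
$$

and the minimum is finite. By strict convexity, this property determines $T_c:=T(K_c)$.

A plant is *single-loop* if $n_u=1$ or $n_y=1$. It is *scalar* if $n_w=1$ or $n_z=1$. By regularity, scalar plants are single-loop.

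Integrals without limits are over $\mathbb R$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $G^\sim(s)=G(-s)^T$, and $\Pi$ for the open right half-plane.

## 3. Integral relations

For complex matrices $S,T$ of equal size with $\|S\|<1$ and $\|T\|\le1$, put

$$
\Delta=I-S^*S,\qquad H=\Delta^{-1}S^*(T-S),\qquad Z=\Delta^{-1/2}(S-T)^*S\Delta^{-1/2}. \tag{3.1}
$$

Then $Z$ is similar to $-H^*$, and

$$
I+Z+Z^*=\Delta^{-1/2}\big[(S-T)^*(S-T)+I-T^*T\big]\Delta^{-1/2}\succeq0. \tag{3.2}
$$

In particular, all eigenvalues of $H$ have real part at most $1/2$.

**Lemma 3.1.** *Let $K$ be feasible, and define $H(\omega)$ by (3.1) with $S=T_c(j\omega)$ and $T=T(K,j\omega)$. There is a stable real rational matrix $\mathcal H(s)=O(s^{-2})$ such that $\mathcal H(j\omega)$ and $H(\omega)$ have the same nonzero eigenvalues, with multiplicities. Moreover,*

$$
\int\operatorname{Tr}H\,d\omega=0,\qquad \int\log|\det(I-\zeta H)|\,d\omega\ge0\quad(\zeta\in\mathbb R), \tag{3.3}
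$$

*with equality in the second relation for $0\le\zeta<2$. If the plant is single-loop, then $T-S$ has rank at most one.*

*Proof.* 1) By the Youla parametrization [16], the stabilized closed loops are $T_c+T_2QT_3$, with $Q$ stable, proper and real rational. Here $T_2,T_3$ are stable, $T_2(\infty)=D_{zu}$ and $T_3(\infty)=D_{yw}$. The H₂ norm is finite exactly when $Q$ is strictly proper. Since $Q$ has size $n_u\times n_y$, the rank statement follows.

2) The matrix

$$
L=T_3(I-T_c^\sim T_c)^{-1}T_c^\sim T_2 \tag{3.4}
$$

is strictly proper and has no imaginary poles. Stationarity of the entropy gives $\operatorname{Re}\int\operatorname{Tr}(LQ')\,d\omega=0$ for all stable strictly proper $Q'$. Split $L=L_s+L_u$ into stable and antistable parts, and take $Q'=L_u^\sim$. The term with $L_s$ integrates to zero by Cauchy's theorem. Hence $L_u=0$.

Let $Q$ be the parameter of $K$ and put $\mathcal H=LQ$. Then $H$ and $\mathcal H$ are the two products of the matrices $\Delta^{-1}S^*T_2Q$ and $T_3$, so they have the same nonzero eigenvalues. Cauchy's theorem gives the first relation in (3.3).

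3) The rational function $\varphi_\zeta=\det(I-\zeta\mathcal H)$ is stable and equals $1+O(s^{-2})$. For such a function, Bode's formula [6] reads

$$
\int\log|\varphi_\zeta(j\omega)|\,d\omega=2\pi\sum\operatorname{Re}s_k,
$$

where the sum is over its zeros $s_k\in\Pi$. This proves the inequality. For $0\le\zeta<2$, (3.2) excludes zeros on the imaginary axis. By homotopy to $\varphi_0=1$, there are then no zeros in $\Pi$ either. □

## 4. A bound for all plants

We bound the difference of the two costs, at each frequency, by the integrands in (3.3).

**Lemma 4.1.** *Let $\lambda=0.328$ and $\nu=0.0132$. For all $S,T$ as in (3.1),*

$$
\tfrac{16}{25}\|S\|_F^2-\|T\|_F^2\le-2\lambda\operatorname{Re}\operatorname{Tr}H+\nu\Lambda,
\qquad
\Lambda:=\log\frac{|\det(I-\frac{10}{11}H)|}{|\det(I+10H)|}. \tag{4.1}
$$

*Proof.* 1) We may assume $\det(I+10H)\ne0$, since otherwise $\Lambda=+\infty$. After padding with zeros and making unitary changes of basis, $S=\operatorname{diag}(a_1,\dots,a_n)$ with $0\le a_i<1$. Write

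$$
x_i=a_i^2,\quad \delta_i=1-x_i,\quad b_i=T_{ii},\quad z_i=\operatorname{Re}Z_{ii},
$$

and let $\rho_i$ be the norm of column $i$ of $Z$. Then

$$
a_i\bar b_i=x_i-\delta_iZ_{ii},\qquad
\rho_i^2=|Z_{ii}|^2+\frac{x_i}{\delta_i}\sum_{k\ne i}\frac{|T_{ik}|^2}{\delta_k}. \tag{4.2}
$$

Let $J=\{i:x_i\le\lambda\}$. A subscript $J$ denotes the corresponding principal submatrix.

2) Put

$$
N=(Z-\tfrac1{10}I)^*(Z-\tfrac1{10}I),\qquad D=(Z+\tfrac{11}{10}I)^*(Z+\tfrac{11}{10}I).
$$

By (3.2), $D-N=\frac65(I+Z+Z^*)\succeq0$. Schur complements preserve this order, so

$$
\Lambda+n\log11=\tfrac12\log\frac{\det D}{\det N}\ge\tfrac12\log\frac{\det D_J}{\det N_J}.
$$

Hadamard's inequality and $\log(1+t)\le t$ give

$$
\tfrac12\log\det N_J\le\sum_{i\in J}\big(\log\tfrac1{10}-10z_i+50\rho_i^2\big).
$$

Next, $\det D_J\ge|\det(Z_J+\frac{11}{10}I)|^2$. The eigenvalues of $Z_J$ have real part at least $-1/2$. By Schur's inequality, their squared moduli sum to at most $\sum_{i\in J}\rho_i^2$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we obtain

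$$
\tfrac12\log\det D_J\ge\sum_{i\in J}\big(\log\tfrac{11}{10}+\tfrac{10}{11}z_i-\tfrac{100}{121}\rho_i^2\big).
$$

Now $\frac{120}{11}\nu=0.144$, $(50+\frac{100}{121})\nu<0.672$ and $\nu\log11<0.032$. Therefore

$$
\nu\Lambda\ge\sum_{i\in J}(0.144\,z_i-0.672\,\rho_i^2)-0.032\,(n-|J|). \tag{4.3}
$$

3) For $i\in J$ we have $0.672\,x_i/\delta_i\le\lambda$. Put $o_k=\sum_{i\ne k}|T_{ik}|^2$, so that $0\le o_k\le1-|b_k|^2$. By (4.2) and (4.3), the right side of (4.1) minus the left side is at least $\sum_kE_k$, where

$$
E_k=|b_k|^2-\tfrac{16}{25}x_k+\Big(1-\frac\lambda{\delta_k}\Big)o_k+
\begin{cases}\frac45z_k-0.672\,|Z_{kk}|^2,&k\in J,\\[2pt] 2\lambda z_k-0.032,&k\notin J.\end{cases}
$$

We show that $E_k\ge0$ in three cases, dropping the index where possible.

a) Let $x\le\lambda$. The term with $o$ is nonnegative, and the case $x=0$ is immediate. For $x>0$, (4.2) gives

$$
E\ge\tfrac9{25}x-(2\delta-\tfrac45)z+\Big(\frac{\delta^2}x-0.672\Big)|Z_{kk}|^2.
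$$

This is nonnegative if $(2\delta-\frac45)^2-\frac{36}{25}(\delta^2-0.672x)\le0$. The last expression is convex in $x$ and vanishes at $x=0$. At $x=\lambda$ it is less than $0.296-0.332<0$.

b) Let $\lambda<x\le1-\lambda$. The term with $o$ is again nonnegative. Use $z\ge(x-a|b|)/\delta$ and minimize over $|b|$ to get

$$
E\ge x\Big[\tfrac9{25}-\Big(1-\frac\lambda\delta\Big)^2\Big]-0.032
\ge0.328\Big[\tfrac9{25}-\big(\tfrac{43}{84}\big)^2\Big]-0.032>0.
$$

c) Let $\delta<\lambda$. Using $o\le1-|b|^2$ and the same bound on $z$, we find

$$
E\ge1-\tfrac{16}{25}x-0.032-\lambda+\frac\lambda\delta(a-|b|)^2\ge\tfrac{16}{25}(1-x)\ge0.\qquad\square
$$

**Theorem 4.2.** *For every regular plant (2.1) and every controller $K$ feasible for (2.2),*

$$
\|T(K_c)\|_2\le\tfrac54\,\|T(K)\|_2 .
$$

*Proof.* Integrate (4.1) over frequency and apply (3.3) with $\zeta=10/11$ and $\zeta=-10$. □

**Remark.** Optimality of $T_c$ along the line through $T(K)$ gives only the first relation in (3.3). The logarithmic relations use the invariance of the Youla directions under multiplication by stable functions, and the argument needs them. Indeed, with $\nu=0$, the scalars $(S,T)=(a,2a/5)$ with $a\to0$ force $\lambda\ge0.4$ in (4.1), while $(S,T)=(a,1)$ with $a\to1$ force $\lambda\le0.36$. □

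## 5. The exact constant for scalar plants

Let $C_*$ be the smallest constant such that $f(K_c)\le C_*f(K)$ for all scalar plants and all feasible $K$. We identify $C_*$ by an obstacle problem that contains no plant data.

### 5.1. The obstacle

For $0<c<1$ define

$$
\psi_c(v)=\begin{cases}\frac14\Big(\sqrt{|v+1|^2-4c}-|v-1|\Big)^2,&\operatorname{Re}v>c,\\[2pt] 0,&\operatorname{Re}v\le c.\end{cases} \tag{5.1}
$$

This function is Lipschitz, takes values in $[0,1]$, and satisfies $\psi_c(1)=1-c$.

**Definition 5.1.** The number $c\in(0,1)$ is *admissible* if there is a superharmonic function $U$ on $\Pi$ with $U\ge\psi_c$ and $U(1)=1-c$.

The obstacle comes from the following identity, valid for $v=1-2h$ and $0<x\le1$:

$$
1-c+cx-\frac{|x+(1-x)h|^2}{x}=(1-x)\Big(|1-h|^2-c-\frac{|h|^2}x\Big). \tag{5.2}
$$

The supremum of (5.2) over $x$ is $\psi_c(v)$. For $h\ne0$ it is attained at

$$
x_*(h)=\begin{cases}|h|\big/\sqrt{|1-h|^2-c},&\operatorname{Re}v>c,\\ 1,&\operatorname{Re}v\le c.\end{cases} \tag{5.3}
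$$

**Lemma 5.2.** *In (3.1), suppose that $T-S$ has rank at most one. Put $v=1-2\operatorname{Tr}H$ and*

$$
\mu=c\|S\|_F^2-\|T\|_F^2+1-c.
$$

*Then $\operatorname{Re}v\ge0$, and either $\mu\le\psi_c(v)$ or*

$$
\mu>0\quad\text{and}\quad\mu(\mu+1-c)\le\frac{c\,[\operatorname{Re}v-\mu]_+^2}{|v+1|^2}. \tag{5.4}
$$

*If $S$ has one row or one column, then $\mu\le\psi_c(v)$.*

*Proof.* 1) The only possible nonzero eigenvalue of $H$ is $h=\operatorname{Tr}H$, so $\operatorname{Re}v\ge0$.

Choose a unit vector $q$ such that $S$ and $T$ agree on $q^\perp$, and put

$$
M=I-S(I-qq^*)S^*,\qquad a=M^{-1/2}Sq,\qquad b=M^{-1/2}Tq.
$$

Then $0\prec M\preceq I$. From $I-SS^*=M^{1/2}(I-aa^*)M^{1/2}$ and its analogue for $T$, we get $x:=\|a\|^2<1$ and $\|b\|\le1$. Also $h=a^*(I-aa^*)^{-1}(b-a)$, that is,

$$
a^*b=x+(1-x)h.
$$

Let $E=c\,aa^*-bb^*$. The Cauchy–Schwarz inequality and (5.2) give $\operatorname{Tr}E+1-c\le\psi_c(v)$. This also holds when $x=0$, since then $v=1$. Finally,

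$$
\mu=\operatorname{Tr}(ME)+(1-c)\big(1-\operatorname{Tr}(I-M)\big).
$$

With one column, $M=I$. With one row, $\mu=M(E+1-c)$. In both cases, and also whenever $E\succeq0$, we obtain $\mu\le\psi_c(v)$.

2) Otherwise $E$ has exactly one negative eigenvalue $\mu_-$, with unit eigenvector $e$. Put $\mu_+=\operatorname{Tr}E-\mu_-\ge0$ and $m=e^*Me\in[0,1]$. Then

$$
\mu\le\mu_++m(\mu_-+1-c)\le\max\{\mu_+,\psi_c(v)\}.
$$

If $\mu>\psi_c(v)$, then $0<\mu\le\mu_+$. The characteristic equation of $E$ gives

$$
(cx-\mu_+)(\mu_++\|b\|^2)=c|a^*b|^2.
$$

Hence $(cx-\mu_+)(\mu_++1)\ge c|a^*b|^2$. With $\delta=1-x$, this becomes

$$
\mu_+(\mu_++1-c)\le c\big[\delta(\operatorname{Re}v-\mu_+)-\tfrac14\delta^2|v+1|^2\big].
$$

Maximizing over $\delta\ge0$ gives (5.4) for $\mu_+$. By monotonicity it holds for $\mu$. □

The next lemma replaces the logarithms in (3.3) by an arbitrary superharmonic function.

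**Lemma 5.3.** *Let $U$ be superharmonic on $\Pi$, and let $\chi\ge0$ be Lipschitz on $\overline\Pi$, with $\chi\le U$ on $\Pi$ and $\chi(1)=U(1)$. Let $v:\Pi\to\Pi$ be holomorphic, real on the positive axis, and continuous up to the imaginary axis except at finitely many points. Suppose that $\int|v(j\omega)-1|\,d\omega<\infty$ and $v(r)=1+O(r^{-2})$ as $r\to+\infty$. Then*

$$
\int\big(\chi(v(j\omega))-\chi(1)\big)\,d\omega\le0 .
$$

*Proof.* For $r>0$, the function $s\mapsto U(v(s)/v(r))$ is nonnegative and superharmonic. It therefore dominates the Poisson integral of its lower boundary limits. Evaluating at $s=r$ gives

$$
\chi(1)\ge\frac1\pi\int\frac r{r^2+\omega^2}\,\chi\Big(\frac{v(j\omega)}{v(r)}\Big)d\omega
=\frac1\pi\int\frac r{r^2+\omega^2}\,\chi(v(j\omega))\,d\omega+O(r^{-2}).
$$

Subtract $\chi(1)$, multiply by $\pi r$, and let $r\to\infty$, using dominated convergence. □

For a single-loop plant, $v=1-2\operatorname{Tr}\mathcal H$ satisfies these hypotheses. Indeed, it is stable, it equals $1+O(s^{-2})$, and its real part is nonnegative on the axis and hence positive in $\Pi$.

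### 5.2. Construction of plants

We now show that whenever no majorant exists, some plant violates the corresponding inequality.

**Lemma 5.4.** *If $c\in(0,1)$ is not admissible, there are a stable regular plant with $n_w=n_z=1$ and a feasible controller $K$ such that $f(K)<c\,f(K_c)$.*

*Proof.* Put $\Phi(h)=\psi_c(1-2h)-(1-c)$. This function is Lipschitz, with $\Phi(0)=0$ and $\Phi(\bar h)=\Phi(h)$.

1) We use Poletsky's theorem [15] in the following form. Let $\psi$ be bounded and continuous on a plane domain. At each point, take the supremum of the circle means of $\psi\circ\varphi$ over all maps $\varphi$ into the domain that are holomorphic near the closed unit disc and send $0$ to that point. The resulting function is a superharmonic majorant of $\psi$.

For $\psi_c$ on $\Pi$, the value of this majorant at $1$ exceeds $1-c$, because $c$ is not admissible. Truncating a Taylor series, we obtain a polynomial $F$ with $F(0)=0$ and $\operatorname{Re}F<1/2$ on the closed disc, such that $\mathfrak m(1)>0$, where

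$$
\mathfrak m(r)=\frac1{2\pi}\int_0^{2\pi}\Phi\big(F(re^{j\theta})\big)\,d\theta .
$$

2) For $k\ge2$, let $\beta_k$ be the stable Butterworth filter with $|\beta_k(j\omega)|^2=1/(1+\omega^{2k})$. Set

$$
h_0(s)=F\Big(\beta_k(s)\Big(\frac{1-s}{1+s}\Big)^N\Big).
$$

Then $|\Phi(h_0(j\omega))|\le\text{const}/(1+\omega^2)$, uniformly in $k$ and $N$. As $N\to\infty$, averaging over the rapidly rotating phase gives

$$
\int\Phi(h_0(j\omega))\,d\omega\longrightarrow\int\mathfrak m\big(|\beta_k(j\omega)|\big)\,d\omega .
$$

The right side tends to $2\mathfrak m(1)>0$ as $k\to\infty$. Fix $k$ and $N$ such that the left side is positive.

To obtain real coefficients, put

$$
h(s)=h_0(s-j\Omega)+\overline{h_0(\bar s-j\Omega)}.
$$

On the half-axis $\omega\ge0$, the second term tends to zero uniformly and in $L^1$ as $\Omega\to\infty$. Thus, for large $\Omega$, the function $h$ is stable and real rational, and

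$$
h(s)=O(s^{-2}),\qquad\sup_\omega\operatorname{Re}h(j\omega)<\tfrac12,\qquad\int\Phi(h(j\omega))\,d\omega>0. \tag{5.5}
$$

3) Write $x_*(\omega)=x_*(h(j\omega))$. Then $x_*\ge|h|/|1-h|$. Choose $\varepsilon>0$ with $1-\varepsilon>\sup_\omega|h|/|1-h|$, which is possible by (5.5).

The function $(1+\omega^2)x_*(\omega)$ is continuous and even, and has a finite limit at infinity. By Weierstrass' theorem there is a polynomial $x(\omega)$ in $1/(1+\omega^2)$ such that

$$
\frac{\varepsilon}{4(1+\omega^2)}\le x(\omega)-(1-\varepsilon)x_*(\omega)\le\frac{3\varepsilon}{4(1+\omega^2)}. \tag{5.6}
$$

In particular, $|h|^2/|1-h|^2<x<1$. Spectral factorization gives real Hurwitz polynomials $p,m,n$, of degrees $d,d,d-1$, such that $x=|n/p|^2$ and $1-x=|m/p|^2$ on the axis.

4) Consider a minimal realization of

$$
z=\frac{n^\sim}p\,w+\frac{m^\sim}m\,u,\qquad y=w. \tag{5.7}
$$

This plant is stable and regular, and its stabilizing controllers are the stable ones. For $K=0$ we have $|T(0)|^2=x<1$, and the function (3.4) is $L=np/m^2$. Since $L$ is stable, $K=0$ is stationary for the entropy. By convexity it is the central controller.

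Now take $K=h/L$. It is stable and strictly proper, because $n$ and $p$ are Hurwitz and $L$ has relative degree one. On the axis,

$$
\overline{T(0)}\,T(K)=x+(1-x)h,\qquad |T(K)|^2=\frac{|x+(1-x)h|^2}{x}.
$$

Identity (5.2) with $c=0$ shows that $|T(K)|<1$. So $K$ is feasible.

Let $\varepsilon\to0$. By (5.2) and (5.3), $cx-|T(K)|^2\to\Phi(h)$ pointwise. By (5.6), both $x$ and $|h|^2/x$ are bounded by a fixed multiple of $1/(1+\omega^2)$. Dominated convergence and (5.5) now give $c\,f(0)-f(K)>0$ for small $\varepsilon$. □

**Theorem 5.5.** *For $0<c<1$ the following are equivalent.*

1. *$c\,f(K_c)\le f(K)$ for all regular scalar plants and all feasible $K$.*
2. *The same inequality holds for all stable regular plants with $n_w=n_z=1$.*
3. *$c$ is admissible.*

*Consequently, $1/C_*$ is the supremum of the admissible numbers.*

*Proof.* Statement 1 implies statement 2, which implies statement 3 by Lemma 5.4. Suppose that $c$ is admissible. For a scalar plant, Lemma 5.2 and then Lemma 5.3 with $\chi=\psi_c$ give

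$$
2\pi\big(c\,f(K_c)-f(K)\big)\le\int\big(\psi_c(v(j\omega))-(1-c)\big)\,d\omega\le0.\qquad\square
$$

## 6. Estimates of the threshold

### 6.1. An explicit majorant

Write $v\in\overline\Pi$ as $v=\sin\zeta$, with $\zeta=t+j\tau$ and $0\le t\le\pi/2$. Put $\sigma=\sin t$, $\kappa=\cos t$ and $R=\cosh\tau$. Then

$$
\operatorname{Re}v=\sigma R,\qquad|v\pm1|=R\pm\sigma.
$$

With $\ell=(4-\pi)/6=0.14306\ldots$, define

$$
U(v)=\ell\,\sigma R+\frac13\Big(t-\frac\sigma{R+\kappa}\Big). \tag{6.1}
$$

**Lemma 6.1.** *Let $c=2/3$. The function $U$ is Lipschitz on $\overline\Pi$ and superharmonic on $\Pi$, with $U(1)=1/3$ and $U\ge\psi_c$. Moreover, every $\mu$ satisfying (5.4) obeys $\mu\le U(v)$.*

*Proof.* 1) The function $U$ is continuous, and $U(1)=1/3$. Off the slit $[1,\infty)$ it is the real part of $\ell v+\frac13(\zeta-\tan\frac\zeta2)$. The derivative of this expression with respect to $v$ is

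$$
\ell+\frac1{3(1+\cos\zeta)},
$$

which is bounded. Hence $U$ is Lipschitz. On either side of the slit, the derivative of $U$ in the direction pointing away from the slit is $-|\sinh\tau|/(3R^2)\le0$. Thus the distributional Laplacian of $U$ is nonpositive.

2) The remaining claims are immediate for $\sigma=0$, so let $\sigma>0$. Put $r=R-1$ and

$$
g(\sigma)=t-\frac\sigma{1+\kappa}=\int_0^\sigma\frac{d\xi}{1+\sqrt{1-\xi^2}}.
$$

Then

$$
\frac U\sigma=\ell R+\frac{g(\sigma)}{3\sigma}+\frac r{3(1+\kappa)(R+\kappa)}.
$$

The function $g(\sigma)/\sigma$ has nonnegative Taylor coefficients. It is therefore at least its value $1/2$ at zero, and it lies above its tangent at $\sigma=1$. These two facts give, respectively,

$$
\frac U\sigma\ge\alpha:=\ell R+\frac R{3(R+1)}, \tag{6.2}
$$

$$
\frac U\sigma\ge\frac13-\ell(1-\sigma)+\ell r+\frac r{3(1+\kappa)(R+\kappa)}\ge\frac\sigma3. \tag{6.3}
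$$

3) Suppose that $\psi_c(v)>U(v)$, and put $\eta=\sqrt{\psi_c(v)}$ and $k=1/\sqrt3$. Then $\eta>k\sigma$ by (6.3). Definition (5.1) gives $(\sigma-\eta)(R+\eta)=c$, so

$$
\frac{\psi_c}\sigma=\sigma-\frac{c(\sigma+\eta)}{\sigma(R+\eta)}
\le\sigma-\frac{c(1+k)}{R+k}=\sigma-c+\frac{cr}{R+k}.
$$

Combine this with (6.3), using $1-\sigma\ge\kappa^2/2$ and the tangent bound

$$
\frac1{(1+\kappa)(R+\kappa)}\ge\frac1R-\frac{R+1}{R^2}\,\kappa .
$$

The result is

$$
\frac{U-\psi_c}\sigma\ge\frac{1-\ell}2\,\kappa^2-\frac{r(R+1)}{3R^2}\,\kappa+r\Big[\ell+\frac1{3R}-\frac2{3(R+k)}\Big]. \tag{6.4}
$$

The Cauchy–Schwarz inequality gives $2/(R+k)\le1/R+(\sqrt2-1)^2/k$, so the bracket exceeds $0.044$. With $\xi=1/R$ we have

$$
r(R+1)^2/R^4=\xi(1-\xi)(1+\xi)^2<0.62,
$$

the maximum being at $\xi=(1+\sqrt{17})/8$. The discriminant of the quadratic in (6.4) is therefore at most $r(0.62/9-4\cdot0.428\cdot0.044)\le0$. This contradicts $\psi_c(v)>U(v)$.

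4) Suppose that $\mu>U(v)$ satisfies (5.4). By (6.2), $\mu>\sigma\alpha\ge\ell\sigma R$, so

$$
\sigma^2\alpha^2+\frac{\sigma\alpha}3<\frac23\,\frac{(1-\ell)^2\sigma^2R^2}{(R+\sigma)^2}.
$$

Since $R+\sigma\ge R$ and $(R+\sigma)^2/\sigma\ge(R+1)^2$, it follows that

$$
\alpha^2+\frac{\alpha(R+1)^2}{3R^2}<\frac23(1-\ell)^2<0.49 .
$$

On the other hand, $\alpha\ge\ell R+1/6$ gives $\alpha^2\ge(\ell^2+\ell/3)R+1/36$. Inserting the exact value of $\alpha$ in the second term, we see that the left side is at least

$$
0.115R+0.158/R+0.234>0.5.
$$

This is a contradiction. □

### 6.2. A lower bound

**Lemma 6.2.** *Every admissible $c$ satisfies*

$$
\frac1c-1\ge\frac13+\frac{2c}{35}+\frac{16c^2}{693}+\frac{16c^3}{1287}. \tag{6.5}
$$

*Proof.* Apply Lemma 5.3 with $\chi=\psi_c$ and $v(s)=(1+s^{-2})^{-1/2}$, which maps $\Pi$ onto $\Pi\setminus[1,\infty)$. For $|\omega|<1$ the boundary value of $v$ is imaginary, so $\psi_c$ vanishes there. We obtain

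$$
\int_1^\infty\big(\psi_c(v(j\omega))-(1-c)\big)\,d\omega\le1-c.
$$

Substitute $\omega=(1+\xi^2)/(2\xi)$ with $0<\xi<1$, and put $e=1-\xi^2$. Then $(v+1)/2=1/e$, $|d\omega|=e\,d\xi/(2\xi^2)$, and

$$
\psi_c(v)-(1-c)=\frac{2\xi^2}{e^2}\big(1-\sqrt{1-ce^2}\big).
$$

Therefore

$$
1-c\ge\int_0^1\frac{1-\sqrt{1-ce^2}}e\,d\xi
\ge\int_0^1\Big(\frac{ce}2+\frac{c^2e^3}8+\frac{c^3e^5}{16}+\frac{5c^4e^7}{128}\Big)d\xi .
$$

The integrals of $e,e^3,e^5,e^7$ are $\frac23,\frac{16}{35},\frac{256}{693},\frac{2048}{6435}$. Dividing by $c$ gives (6.5). □

**Theorem 6.3.** *For every regular single-loop plant and every feasible $K$,*

$$
f(K_c)\le\tfrac32f(K).
$$

*There are a stable regular plant with $n_w=n_z=1$ and a feasible $K$ such that $f(K_c)>1.39\,f(K)$. In particular, $1.39<C_*\le3/2$.*

*Proof.* By Lemmas 5.2 and 6.1, at each frequency

$$
\tfrac23\|T_c\|_F^2-\|T(K)\|_F^2\le U(v(j\omega))-U(1).
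$$

Lemma 5.3 with $\chi=U$ gives the upper bound.

At $c=1/1.39$, the left side of (6.5) equals $0.39$, while the right side exceeds $0.391$. So this $c$ is not admissible, and Lemma 5.4 supplies the plant and the controller. □

**Remark.** These bounds give a global guarantee for local methods. Started at $K_c$, the algorithm of [1] respects the H∞ bound and does not increase $f$. For coinciding channels, every stabilizing iterate is therefore within a factor $25/16$ of the optimal value of (2.2) over all controller orders. For single-loop plants the factor is $3/2$. □

## 7. Conclusion

For regular plants with coinciding H₂ and H∞ channels, direct optimization can lower the squared H₂ norm of the central controller by at most 36%. For single-loop plants the largest possible improvement lies between 28% and one third. For scalar plants its supremum is exactly $1-1/C_*$, where $C_*$ is determined by the obstacle (5.1).

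We do not know whether general multivariable plants have a worst-case ratio larger than $C_*$. Plants with distinct H₂ and H∞ channels are not covered by these results.
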